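\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbf{R}}

\title{A Short Proof of the Error Correction Thresholds of $l_p$ Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y=Af+e$, where $A$ is an $m\times n$ Gaussian matrix, $m/n$ is
large, and the error $e$ is sparse. Wang, Xu and Tang determined the
fraction of errors up to which minimizing $\|y-Ax\|_p^p$ ($0<p\le1$)
returns $f$. We give a short, self-contained proof of their result.
It consists of a comparison of the volumes of two balls and one
Chernoff bound, and it uses no nets, order statistics or
isoperimetry. The same argument gives the threshold for arbitrary
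errors, which falls from $0.5$ to $0.239$ as $p$ grows, and the
threshold for errors with prescribed support and signs, which is
$\frac23$ for $p<1$ and $1$ for $p=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A message $f\in\R^n$ is encoded by an $m\times n$ matrix $A$
($m\ge n$), and the receiver observes $y=Af+e$. The error $e$ is
unknown, but it is \emph{$\rho m$-sparse}: its support
$\{i:e_i\ne0\}$ has at most $\rho m$ elements. Given $0<p\le1$, the
$l_p$ decoder solves
\begin{equation}\label{eqn:lp}
\min_{x\in\R^n}\|y-Ax\|_p^p,\qquad \|v\|_p^p:=\sum_i|v_i|^p,
\end{equation}
and $f$ is \emph{recovered} when it is the only minimizer. For $p=1$
this is the linear programming decoder studied in \cite{CaT05}. The
non-convex case $p<1$ was taken up in \cite{Chartrand07,Chartrand072}.
Throughout, $A$ has i.i.d.\ $N(0,1)$ entries, and we ask how large
$\rho$ may be when $m$ is a large multiple of $n$.

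Dwork, McSherry and Talwar \cite{DMT07} showed that the answer for
$p=1$ is $0.239\ldots$, and Wang, Xu and Tang \cite{WXT10,WXT11}
adapted their method to find the threshold $\rho^*(p)$ for every
$p\le1$. That proof studies the sum of the $\rho m$ largest of the
numbers $|(Az)_i|^p$. It finds the limiting mean of this sum, obtains
concentration about the median from Gaussian isoperimetry, and
compares the median with the mean. It then takes a union bound over a
net and expands a general $z$ as a series of net points. A second net
argument treats errors with prescribed support and signs. Later work
on noisy $l_1$ regression \cite{KP19} and on phase retrieval
\cite{HLX23} also proves concentration for sums of order statistics
and then passes through a net. A different route \cite{Stojnic13}
bounds $l_p$ thresholds at general aspect ratios by means of Gordon's
escape theorem, Lagrange duality and numerical optimization.

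Our contribution is a simpler proof of Theorems 2 and 4 of
\cite{WXT10} and of their sharpness. It holds for every $n\ge1$, with
failure probability $e^{-cm}$. Decoding can fail only if the range of
$A$ meets a certain cone of bad vectors. When it does, a random point
of the range is close to the cone with probability $e^{-O(n)}$. But
that point has the direction of a single Gaussian vector, and a
Gaussian vector is close to the cone with probability
$e^{-\Omega(m)}$, since closeness forces an i.i.d.\ sum of positive
mean to be non-positive.

The ingredients are classical. Averaging over a random subspace is
the idea of Szarek's volume proof of Kashin's theorem
\cite{Szarek78}; see also \cite{Kuperberg98,KV07}. Bounds of the type
of Lemma~\ref{lemma:ball} are also known through randomly rotated
nets, as in \cite{GW19}. Inequality (\ref{eqn:top}), which removes the
order statistics, is the easy half of the variational formula for the
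sum of the largest entries of a vector \cite{RU00,OT03}. The recovery
conditions and the errors that show sharpness follow
\cite{Chartrand072,WXT10}. Everything we need from these sources is
proved below.

\section{Recovery From Arbitrary Sparse Errors}\label{sec:strong}
Here one matrix $A$ must correct all $\rho m$-sparse errors, including
those that depend on $A$. Let $G,X_1,\dots,X_m$ be i.i.d.\ $N(0,1)$,
and write $X=(X_1,\dots,X_m)$, $\mu=E[|G|^p]$ and $a_+=\max(a,0)$. We
use two inequalities, valid for real $a,b$ and $0<p\le1$:
\begin{equation}\label{eqn:elem}
\big||a|^p-|b|^p\big|\le|a-b|^p,\qquad |a|^p\le1+a^2.
\end{equation}

We begin with the usual recovery condition. For
$T\subseteq\{1,\dots,m\}$ and $v\in\R^m$, put
\[
D_T(v)=\sum_{i\notin T}|v_i|^p-\sum_{i\in T}|v_i|^p.
\]
If $e$ has support $T$, then (\ref{eqn:elem}) gives
\begin{equation}\label{eqn:cond}
\|e+v\|_p^p-\|e\|_p^p\ge D_T(v),
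\end{equation}
with equality when $e=-v$ on $T$. Since $y-A(f-z)=e+Az$, the message
is recovered whenever $D_T(Az)>0$ for all $z\ne0$.

Next we recall the threshold. For $0\le p\le1$, the function
\[
\psi_p(t)=E\big[|G|^p\sgn(|G|-t)\big],\qquad t\ge0,
\]
decreases strictly and continuously from $\mu$ to $-\mu$. Let $t_p$ be
its zero. Thus the event $|G|>t_p$ carries half of $\mu$, and the
threshold of \cite{WXT10} is the probability of this event:
\begin{equation}\label{eqn:rho}
E\big[|G|^p\mathbf 1_{|G|>t_p}\big]=\frac\mu2,\qquad
\rho^*(p):=\Pr[|G|>t_p].
\end{equation}
The following description of $\rho^*$ is not needed for the recovery
theorem.

\begin{prop}\label{prop:rho}
On $(0,1]$ the threshold $\rho^*$ decreases strictly, from
$\rho^*(0+)=\frac12$ to
$\rho^*(1)=\Pr[|G|>\sqrt{2\ln2}]=0.239\ldots$
\end{prop}

\begin{proof}
Let $0\le p<q\le1$ and $t=t_p$. Then
\begin{align*}
\psi_q(t)&=\psi_q(t)-t^{q-p}\psi_p(t)\\
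&=E\big[|G|^p\,\big||G|^{q-p}-t^{q-p}\big|\big]>0,
\end{align*}
so $t_q>t_p$. For $t>t_0$, dominated convergence gives
$\psi_p(t)\to\psi_0(t)<0$ as $p\to0$. Hence $t_p$ tends to $t_0$, which
is the median of $|G|$. Finally, $\psi_1(t)$ is a positive multiple of
$2e^{-t^2/2}-1$.
\end{proof}

The recovery theorem rests on two lemmas. The first is the standard
Chernoff bound, in the form that we need.

\begin{lemma}\label{lemma:chernoff}
For all $K,\delta>0$ there is $\kappa=\kappa(K,\delta)>0$ with the
following property. If each $Y_i$ is a function of $X_i$ with
$|Y_i|\le K(1+X_i^2)$, and $\sum_iE[Y_i]\ge\delta m$, then
$\Pr[\sum_iY_i\le0]\le e^{-\kappa m}$.
\end{lemma}

\begin{proof}
Let $b=K^2E[(1+G^2)^2e^{(1+G^2)/4}]<\infty$ and
$\lambda=\min(\frac1{4K},\frac\delta{2b})$. From
$e^{-s}\le1-s+s^2e^{|s|}$ we get
\[
E[e^{-\lambda Y_i}]\le1-\lambda E[Y_i]+b\lambda^2
\le e^{-\lambda E[Y_i]+\lambda\delta/2}.
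\]
By Markov's inequality and independence, the probability in question
is at most $\prod_iE[e^{-\lambda Y_i}]\le e^{-\lambda\delta m/2}$.
\end{proof}

The second lemma passes from one Gaussian vector to the whole range of
$A$. By a \emph{cone} we mean a closed subset of $\R^m$ that is
invariant under multiplication by positive numbers; it need not be
convex. We call $x$ \emph{$\epsilon$-close} to a cone $B$ if
\[
\|x-v\|_p^p\le\epsilon\sum_i(1+x_i^2)\quad\text{for some }v\in B.
\]

\begin{lemma}\label{lemma:ball}
For every cone $B$ and every $\epsilon>0$,
\begin{multline*}
\Pr[Az\in B\text{ for some }z\ne0]\\
\le(2+\epsilon^{-1/p})^n\,\Pr[X\text{ is $\epsilon$-close to }B].
\end{multline*}
\end{lemma}

\begin{proof}
Let $r=\epsilon^{-1/p}$, and let $B'$ be the cone of all $x$ such that
$r\|x-v\|_2\le\|x\|_2$ for some $v\in B$. Every such $x$ is
$\epsilon$-close to $B$, because (\ref{eqn:elem}) gives
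\[
\|x-v\|_p^p=\epsilon\|r(x-v)\|_p^p\le\epsilon(m+\|x\|_2^2).
\]

The range $V$ of $A$ has dimension $n$ almost surely. Given $A$, draw
$U$ uniformly from the ball $\{u\in V:\|u\|_2\le r+2\}$. For every
orthogonal matrix $Q$, the law of $QA$ is that of $A$, so the law of
$QU$ is that of $U$. Thus $U$, like $X$, has a uniformly distributed
direction, and $\Pr[U\in B']=\Pr[X\in B']$.

Now fix $A$ of rank $n$ such that $v=Az\in B$ for some $z\ne0$, and
scale $z$ so that $\|v\|_2=r+1$. Every $u\in V$ with $\|u-v\|_2\le1$
satisfies $r\le\|u\|_2\le r+2$. This unit ball therefore lies both in
$B'$ and in the ball from which $U$ is drawn. Comparing volumes,
$\Pr[U\in B'\mid A]\ge(r+2)^{-n}$. Averaging over $A$ finishes the
proof.
\end{proof}

We are ready for the main result, which is Theorem 2 of \cite{WXT10}.

\begin{theorem}\label{thm:strong}
Let $0<p\le1$ and $0\le\rho<\rho^*(p)$. There are $C,c>0$, depending
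only on $p$ and $\rho$, such that for all $n\ge1$ and $m\ge Cn$ the
following holds with probability at least $1-e^{-cm}$: the decoder
(\ref{eqn:lp}) recovers every $f\in\R^n$ from every $\rho m$-sparse
error.
\end{theorem}

\begin{proof}
Let $B$ be the cone of all $v$ such that $D_T(v)\le0$ for some $T$
with $|T|\le\rho m$. By (\ref{eqn:cond}), decoding can fail only if
$Az\in B$ for some $z\ne0$. Put $\tau=(t_p)^p$ and
$\epsilon=\tau(\rho^*-\rho)/2$.

Suppose that $X$ is $\epsilon$-close to $B$, and take the
corresponding $v$ and $T$. By (\ref{eqn:elem}),
$D_T(X)\le D_T(v)+\|X-v\|_p^p$, so
\[
\sum_i|X_i|^p-2\sum_{i\in T}|X_i|^p\le\epsilon\sum_i(1+X_i^2).
\]
Since $a\le\tau+(a-\tau)_+$ and $|T|\le\rho m$, we also have
\begin{equation}\label{eqn:top}
\sum_{i\in T}|X_i|^p\le\rho m\tau+\sum_i(|X_i|^p-\tau)_+.
\end{equation}
Together these give $\sum_iY_i\le0$, where
\[
Y_i=|X_i|^p-2(|X_i|^p-\tau)_+-2\rho\tau-\epsilon(1+X_i^2)
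\]
involves neither $v$ nor $T$. By (\ref{eqn:rho}),
\[
E[Y_i]=\mu-2\Big(\frac\mu2-\rho^*\tau\Big)-2\rho\tau-2\epsilon
=2\epsilon.
\]
Lemma~\ref{lemma:chernoff}, with $K=1+2\tau+\epsilon$ and
$\delta=2\epsilon$, shows that $X$ is $\epsilon$-close to $B$ with
probability at most $e^{-\kappa m}$. By Lemma~\ref{lemma:ball}, the
probability of failure is at most
\begin{equation}\label{eqn:final}
(2+\epsilon^{-1/p})^ne^{-\kappa m}\le e^{-\kappa m/2}
\end{equation}
as soon as $m\ge2\kappa^{-1}n\ln(2+\epsilon^{-1/p})$.
\end{proof}

One column of $A$ suffices to show that $\rho^*$ cannot be increased,
whatever the ratio $m/n$. Let $\rho>\rho^*(p)$, and choose
$t\in(0,t_p)$ with $\Pr[|G|>t]<\rho$. Take $z=(1,0,\dots,0)$, $X=Az$
and $T=\{i:|X_i|>t\}$. The variables
\[
\rho-\mathbf 1_{|X_i|>t}\qquad\text{and}\qquad|X_i|^p\sgn(|X_i|-t)
\]
have positive means, and their sums over $i$ are almost surely
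$\rho m-|T|$ and $-D_T(X)$. By Lemma~\ref{lemma:chernoff}, both sums
are positive with probability at least $1-2e^{-cm}$, for some
$c=c(p,\rho)>0$. In that case the error that equals $-X$ on $T$ and
vanishes elsewhere is $\rho m$-sparse. By the equality case of
(\ref{eqn:cond}), the decoder strictly prefers $f-z$ to $f$, for every
$f$.

\section{Recovery From Errors With Prescribed Support and Signs}
\label{sec:weak}
Now a set $T$ and signs $\sigma_i\in\{-1,1\}$, $i\in T$, are fixed
before $A$ is drawn. Let $\mathcal E$ be the set of errors with this
support and these signs. The decoder has to succeed for all
$e\in\mathcal E$, so the relevant quantity is
\[
H(v)=\inf_{e\in\mathcal E}\big(\|e+v\|_p^p-\|e\|_p^p\big).
\]
If $H(Az)>0$ for all $z\ne0$, then every $f$ is recovered from every
$e\in\mathcal E$. If $H(Az)<0$ for some $z$, then some
$e\in\mathcal E$ defeats the decoder for every $f$. The next lemma
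computes $H$; for $p<1$ this gives the condition in Theorem 3 of
\cite{WXT10}. Put $\rho_w^*=\frac23$ if $p<1$ and $\rho_w^*=1$ if
$p=1$.

\begin{lemma}\label{lemma:H}
We have $H(v)=\sum_ih_i(v_i)$, where
\[
h_i(s)=\begin{cases}
|s|^p,&i\notin T,\\
-|s|^p\,\mathbf 1_{\sigma_is<0},&i\in T,\ p<1,\\
\sigma_is,&i\in T,\ p=1.
\end{cases}
\]
Consequently $E[H(X)]=\mu(m-|T|/\rho_w^*)$.
\end{lemma}

\begin{proof}
The infimum splits over the coordinates, and $e_i=0$ for $i\notin T$.
For $i\in T$ we need the infimum of $|a+\sigma_is|^p-a^p$ over $a>0$.
If $\sigma_is<0$, this expression is at least $-|s|^p$ by
(\ref{eqn:elem}), with equality at $a=|s|$. If $\sigma_is\ge0$, it
equals $|s|$ when $p=1$; when $p<1$ it is non-negative and tends to
$0$ as $a\to\infty$. The means of $h_i(G)$ in the three listed cases
are $\mu$, $-\mu/2$ and $0$.
\end{proof}

For $p<1$ the following is Theorem 4 of \cite{WXT10}. The threshold
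for $p=1$ is quoted there from \cite{Donoho06}.

\begin{theorem}\label{thm:weak}
Let $0<p\le1$ and $0\le\rho<\rho_w^*$. There are $C,c>0$, depending
only on $p$ and $\rho$, such that for all $n\ge1$, $m\ge Cn$ and each
fixed choice of support and signs with $|T|\le\rho m$, the following
holds with probability at least $1-e^{-cm}$: the decoder
(\ref{eqn:lp}) recovers every $f\in\R^n$ from every $e\in\mathcal E$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:H}, $B=\{v:H(v)\le0\}$ is a cone. Put
$\epsilon=\mu(1-\rho/\rho_w^*)/4$. The definition of $H$ and
(\ref{eqn:elem}) give $H(X)\le H(v)+\|X-v\|_p^p$. So if $X$ is
$\epsilon$-close to $B$, then $\sum_iY_i\le0$, where
\[
Y_i=h_i(X_i)-\epsilon(1+X_i^2).
\]
Here $|Y_i|\le(1+\epsilon)(1+X_i^2)$, and
$\sum_iE[Y_i]\ge2\epsilon m$ by Lemma~\ref{lemma:H}.
Lemmas~\ref{lemma:chernoff} and~\ref{lemma:ball} now bound the
probability of failure as in (\ref{eqn:final}).
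\end{proof}

This threshold is sharp as well. For $p=1$ there is nothing to prove.
Let $p<1$ and $|T|\ge\rho m$ with $\rho>\frac23$, and let $X$ be the
first column of $A$. Then $E[-H(X)]\ge\mu(\frac32\rho-1)m$.
Lemma~\ref{lemma:chernoff} with $Y_i=-h_i(X_i)$ shows that $H(X)<0$
with probability at least $1-e^{-\kappa m}$, and then some
$e\in\mathcal E$ defeats the decoder.

The jump from $\frac23$ to $1$ at $p=1$ can be read off from
Lemma~\ref{lemma:H}. A competing message enlarges about half of the
corrupted residuals. The $l_1$ decoder charges in full for this,
whereas for $p<1$ the charge tends to zero as those errors grow.

\end{document}
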